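\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\textup{(\alph*)}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tauor}{\hat\tau_{\mathrm{or}}}

\begin{document}
\begin{frontmatter}
\title{Identification of Latent Group Effects under Marginal Calibration}
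\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An outcome has conditional mean $\mu(X)+\tau G$, the binary indicator $G$ is
unobserved, and a probability score $p$ for it is available.
\citet{ka} identifies $\tau$ under conditional calibration,
$\E[G\mid p,X]=p$. We weaken this to calibration given the score and any
function of the covariates, including marginal calibration $\E[G\mid p]=p$,
and determine exactly which laws of $(p,X)$ then identify $\tau$. The answer
depends on an observable function $V(k)$ that generalises the residual score
variance. Identification holds if and only if $V$ never vanishes. Otherwise
its first zero gives a sharp bound on the ambiguity. Marginal calibration
suffices for a generic law of $(p,X)$ when the score has infinite support,
and for logistic scores with Gaussian covariates of any dimension. For every
known law of $(p,X)$ and every sample size, the minimax risk is within
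universal constants of the largest $\rho\le1$ with $n\rho^2V(1/\rho)\le1$.
We extend this result to approximate calibration and give a confidence set
that needs no knowledge of that law.
\end{abstract}

\begin{keyword}
latent groups \sep identification \sep marginal calibration \sep
partial identification \sep minimax estimation
\end{keyword}
\end{frontmatter}

\section{Introduction}
\noindent
When membership in a group is not recorded, an analyst who wants to compare
members with non-members often works with a predicted probability of
membership. \citet[Theorem~1]{ka} shows that such a score $p$ can identify the
coefficient $\tau$ in $\E[Y\mid G,p,X]=\mu(X)+\tau G$. If
$\E[G\mid p,X]=p$ and $V^*:=\E[\Var(p\mid X)]>0$, then
\begin{equation}\label{eq:source}
 \tau=\frac{\E[(2p-1)(Y-\E[Y\mid X])]}{2V^*}.
\end{equation}

The calibration condition is demanding. Consider a lending audit in which race
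is predicted from surname and address, while $X$ contains income and credit
history. The condition fails as soon as income helps to predict race among
applicants with the same score. Repairing it by recalibration takes labelled
data that contain the auditor's own covariates. The supplier of a score can
more readily provide \emph{marginal} calibration, $\E[G\mid p]=p$, which is
the target of standard methods such as isotonic recalibration \citep{ze}.
Under marginal calibration, formula~\eqref{eq:source} can have the wrong sign
(Example~\ref{ex:sign}).

This raises our question: \emph{does marginal calibration identify $\tau$ by
some other formula?} It often does, with no restriction on $\mu$ and no bound
on the miscalibration within covariate cells. We treat the whole range of
conditions $\E[G\mid p,Z]=p$, where $Z$ is a function of $X$.

There are four contributions. The first is a necessary and sufficient
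condition on the law of $(p,X)$ for identification, with a formula for $\tau$
(Theorem~\ref{thm:id}). For $Z=X$ these are $V^*>0$
and~\eqref{eq:source}. For a marginally calibrated score bounded away from $0$
and $1$, the condition is that no bounded $f$ satisfies $\E[f(X)\mid p]=p$.
When identification fails, we find the largest possible ratio between two
coefficients compatible with the same data.

The second is to verify the condition under marginal calibration in broad
classes of designs. It holds generically when the score has infinite support.
It also holds when scores near zero occur at comparable rates in all covariate
cells, and for logistic scores with Gaussian covariates.

The third is the minimax risk for every known law of $(p,X)$, every sample
size and every level of residual miscalibration, up to a factor of $32$. The
rates that occur include $n^{-1/2}$, $n^{-1/3}$ and
$n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$. The fourth is a feasible confidence
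set with finite-sample coverage, whether or not $\tau$ is identified.

Three lines of work are close to ours. In the literature on \emph{probability
proxies}, \citet{kc} extends~\eqref{eq:source} to several classes and derives
the efficiency bound, and \citet{kb} studies thresholded scores. Both identify
the effect under conditional calibration and treat departures from it as bias.
\citet{mc} obtain identification from a rank condition when membership
probabilities given the covariates are known. \citet{kmz} and \citet{crt} give
bounds under different assumptions on the proxy, and \citet{hks} study partial
identification of mixtures whose weights are shifted by an excluded variable.

Our assumptions imply $\E[Y-\mu(X)-\tau p\mid p,Z]=0$, which is a
\emph{partially linear instrumental-variables} model. \citet{fjv} characterise
identification in such models through the ranges of conditional expectation
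operators; see also \citet{st}. Proposition~\ref{prop:closed}(a) below is
their kind of argument. That theory does not give the boundary here, because a
binary $G$ also imposes inequalities. In Example~\ref{ex:binary} the moment
restriction is compatible with every real coefficient, yet $\tau$ is
point-identified.

Finally, our optimal instrument is obtained from a hardest pair of models in a
convex class. This device comes from the theory of \emph{minimax estimation of
linear functionals} \citep{dl,donoho,ak}. We use it to prove identification as
well as risk bounds.

Section~\ref{sec:model} gives the model and Section~\ref{sec:id} the main
theorem, which Section~\ref{sec:designs} applies. Sections~\ref{sec:oracle},
\ref{sec:robust} and~\ref{sec:feasible} treat oracle estimation,
miscalibration and feasible inference. Sections~\ref{sec:disc}
and~\ref{sec:concl} discuss extensions and conclude. Proofs are collected in
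the Appendix.

\section{Model and Assumptions}\label{sec:model}
\noindent
The data are $n$ independent copies of $(Y,X,p)$, where $Y$ is real,
$p\in[0,1]$, and $X$ takes values in any measurable space. The indicator
$G\in\{0,1\}$ is latent. Fix a measurable function $Z$ of $X$ and put
$\cC:=\sigma(p,Z)$. We write $\|\cdot\|$ for the $L^2$ norm and $x^\pm$ for
$\max(\pm x,0)$. Relations between random variables hold almost surely.

\begin{assumption}[Structural conditional mean]\label{as:mean}
$\E|Y|<\infty$ and $\E[Y\mid G,p,X]=\mu(X)+\tau G$ for some measurable $\mu$
and some $\tau\in\R$.
\end{assumption}

\begin{assumption}[Calibration given $Z$]\label{as:cal}
$\E[G\mid\cC]=p$.
\end{assumption}

Assumption~\ref{as:mean} is the structural assumption of \citet{ka}.
Assumption~\ref{as:cal} is conditional calibration when $Z=X$ and marginal
calibration when $Z$ is constant.

A \emph{model} is a law of $(Y,G,p,X)$ together with a pair $(\mu,\tau)$
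satisfying both assumptions. Its \emph{design} is the law of $(p,X)$. Two
models are \emph{equivalent} if they give the same law to $(Y,X,p)$. The
\emph{identified set} of such a law consists of the coefficients of all models
that generate it. A design \emph{identifies} $\tau$ if any two equivalent
models with that design have the same coefficient.

The true membership probability $q:=\E[G\mid p,X]$ is unknown. It satisfies
\begin{equation}\label{eq:reg}
 \E[Y\mid p,X]=\mu(X)+\tau q
\end{equation}
and belongs to the convex set
\[
 \cQ:=\{q(p,X):\ 0\le q\le1,\ \E[q\mid\cC]=p\},
\]
which always contains $p$. For $k\ge0$ define
\begin{equation}\label{eq:V}
 \cQ_k:=\{(1+k)q'-kq:\ q,q'\in\cQ\},\qquad
 V(k):=\inf_{g\in\cQ_k}\E[\Var(g\mid X)].
\end{equation}
Let $K:=\inf\{k\ge0:V(k)=0\}$, with $K=\infty$ if $V$ has no zero. Both $V$
and $K$ are determined by the design.

\begin{lemma}[Description of $\cQ_k$]\label{lem:Q}
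A function $g(p,X)$ belongs to $\cQ_k$ if and only if $-k\le g\le1+k$ and
\[
 \E[g\mid\cC]=p,\qquad \E[g^-\mid\cC]\le kp,\qquad
 \E[(g-1)^+\mid\cC]\le k(1-p).
\]
\end{lemma}

\begin{lemma}[The least residual]\label{lem:a}
The infimum in~\eqref{eq:V} is attained. All minimisers $g$ have the same
residual $a_k:=g-\E[g\mid X]$. It is bounded, and
\begin{equation}\label{eq:vi}
 \E[a_k\mid X]=0,\qquad \|a_k\|^2=V(k),\qquad
 \E[a_kg]\ge V(k)\ \text{ for all }g\in\cQ_k .
\end{equation}
The function $V$ is nonincreasing, at most $V^*$, and continuous on
$(0,\infty)$. If $K<\infty$, then $V(K)=0$.
\end{lemma}

When $(p,X)$ has finite support, computing $a_k$ is a convex quadratic
programme.

\section{Identification}\label{sec:id}

\begin{theorem}[Moment bound and point identification]\label{thm:id}
Let Assumptions~\ref{as:mean} and~\ref{as:cal} hold.
\begin{enumerate}
\item For $0<k<K$ we have $\E[a_kp]\ge V(k)>0$ and
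\[
 \left|\frac{\E[a_kY]}{\E[a_kp]}-\tau\right|\le\frac{|\tau|}{k}.
\]
\item If $K=\infty$, then
\begin{equation}\label{eq:id}
 \tau=\lim_{k\to\infty}\frac{\E[a_kY]}{\E[a_kp]}.
\end{equation}
\item The design identifies $\tau$ if and only if $K=\infty$. This holds if
and only if there are no bounded function $f=f(X)$ and finite constant $L$
such that
\begin{equation}\label{eq:crit}
 \E[f\mid\cC]=p,\quad \E\bigl[|f|\bigm|\cC\bigr]\le Lp,\quad
 \E\bigl[|1-f|\bigm|\cC\bigr]\le L(1-p).
\end{equation}
\end{enumerate}
\end{theorem}

The residual $a_k$ acts as an instrument for $G$. It removes $\mu(X)$ because
it has mean zero given $X$. Its first stage $\E[a_kG]$ is unknown,
but~\eqref{eq:vi} places it within a factor $1+1/k$ of the observable
$\E[a_kp]$, whatever the miscalibration within cells.

Call a bounded $f(X)$ with $\E[f(X)\mid\cC]=p$ a \emph{surrogate} for the
score. A design with no surrogate identifies $\tau$. If $p$ is bounded away
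from $0$ and $1$ the converse also holds, since the two inequalities
in~\eqref{eq:crit} are then automatic for large $L$.

\begin{remark}[Conditional calibration]
If $Z=X$, then $\cQ_k=\{p\}$. Hence $V\equiv V^*$ and
$a_k=p-\E[p\mid X]$ for all $k$. Since $\E[a_kp]=V^*$ and
$2\E[a_kY]=\E[(2p-1)(Y-\E[Y\mid X])]$, formula~\eqref{eq:id} is
exactly~\eqref{eq:source}.
\end{remark}

Under conditional calibration $K$ is either $0$ or $\infty$. In general there
is an intermediate regime, in which the sign of $\tau$ is identified and its
size is known up to a factor.

\begin{proposition}[Identification failure]\label{prop:fail}
\leavevmode
\begin{enumerate}
\item Let $0<K<\infty$. The coefficients of two equivalent models are either
both zero or satisfy
\[
 \frac{K}{K+1}\le\frac{\tau'}{\tau}\le\frac{K+1}{K}.
\]
\item This bound is attained for every such design: some law of $(Y,X,p)$
with that design has identified set $[K/(2K+2),\,1/2]$.
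\item If $K=0$, some law with that design has an identified set containing
$[-1/2,1/2]$.
\end{enumerate}
\end{proposition}

\section{Designs for Which Marginal Calibration Suffices}\label{sec:designs}
\noindent
In the simplest case no limit is needed. Let $a^\circ$ be the residual from
projecting $p$ on the closure of $\{\E[f(X)\mid\cC]:f(X)\in L^2\}$, and put
$V^\circ:=\|a^\circ\|^2$.

\begin{proposition}[Closed form]\label{prop:closed}
Let Assumptions~\ref{as:mean} and~\ref{as:cal} hold.
\begin{enumerate}
\item If $V^\circ>0$ and $\E[Y^2]<\infty$, then
$\tau=\E[a^\circ Y]/V^\circ$.
\item $V(k)\ge V^\circ$ for all $k$. If $0<p<1$, then $V(k)\to V^\circ$ as
$k\to\infty$.
\end{enumerate}
\end{proposition}

If $Z$ is constant and $X$ takes finitely many values, then $V^\circ>0$ unless
$p$ is a linear combination of the functions $\Pbb(X=x\mid p)$.

\begin{example}[Sign reversal]\label{ex:sign}
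Let $p$ be uniform on $\{0.4,0.5,0.6\}$ and let $U$ be an independent uniform
variable on $[0,1]$. Put $G=\1\{U\le p\}$ and
$X=\1\{p=0.6\text{ or }U\le1/4\}$. The score is marginally calibrated, and
\[
 \Var(X)=\tfrac14,\quad \Cov(p,X)=\tfrac1{40},\quad
 \Cov(G,X)=\tfrac7{60},\quad \Cov(p,G)=\Var(p)=\tfrac1{150}.
\]
Thus $V^*=1/240$ and $\E[\Cov(p,G\mid X)]=-1/200$. The right side
of~\eqref{eq:source} equals $-1.2\,\tau$. Nevertheless $\tau$ is identified.
The law of $X$ is the same at $p=0.4$ and $p=0.5$, so
$\tau=10\,(\E[Y\mid p=0.5]-\E[Y\mid p=0.4])$.
\end{example}

The next result does not require $V^\circ>0$ or discrete covariates. Write
$\Lambda(s):=1/(1+e^{-s})$ and $F(t):=\Pbb(p\le t)$.

\begin{proposition}[Three classes of designs]\label{prop:designs}
Let $Z$ be constant.
\begin{enumerate}
\item \emph{Generic designs.} Fix the laws of $p$ and of $X$, the former with
infinite support. In the complete metric space of joint laws with these
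marginals, under total variation distance, the designs that admit a surrogate
form a meagre set. All other designs have $K=\infty$.
\item \emph{Scores near zero.} Suppose that $\E[p]>0$ and, for some $c>0$ and
all small $t>0$, $\Pbb(p\le t\mid X)\ge cF(t)>0$. Then $K=\infty$, and for
large $k$
\[
 V(k)\ge\frac{c\,(\E[p])^2}{4}\,F\!\left(\frac{c\,\E[p]}{2(1+k)}\right).
\]
\item \emph{Logistic scores.} Let $p=\Lambda(S)$, where the law of $S$ is a
finite mixture of nondegenerate normal laws. Let
$X\mid S\sim N(\beta_0+\beta S,\Sigma)$ in $\R^d$, with $\beta\neq0$ and
$\Sigma$ nonsingular. Then $K=\infty$, and there are $c_1,c_2>0$ such that
for large $k$
\[
 e^{-c_1\sqrt{\log k}}\le V(k)\le e^{-c_2\sqrt{\log k}}.
\]
\end{enumerate}
\end{proposition}

Part (c) covers every nonsingular jointly normal $(S,X)$ with $S$ and $X$
dependent. If they are independent, then $V^\circ=\Var(p)>0$. Behind part (c)
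is the known fact that the logistic function of a normal mean has no unbiased
estimator \citep{stef}; the proof makes this quantitative by Fourier methods
familiar from deconvolution.

\begin{example}[Identification despite a surrogate]\label{ex:binary}
Let $Z$ be constant and let $X$ be binary with $\Pbb(X=1\mid p)=1/4+p/2$.
For nonconstant $p$, the unique surrogate is $f=2X-1/2$. The restriction
$\E[Y-\mu(X)-\tau p\mid p]=0$ is unchanged when $(\mu,\tau)$ is replaced by
$(\mu-tf,\tau+t)$, so it says nothing about $\tau$.

If $p$ is uniform on $[0.1,0.9]$, Lemma~\ref{lem:Q} applied to $f$ gives
$K=7/2$. Thus $\tau$ is determined up to the factor $9/7$. If $p$ is uniform
on $[0,1]$, Proposition~\ref{prop:designs}(b) applies with $c=1/2$, and $\tau$
is point-identified.
\end{example}

\section{Oracle Estimation and Inference}\label{sec:oracle}
\noindent
In this section the design is known. Let $\cP$ be the class of all models with
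that design, $|\tau|\le1$ and $\E[Y^2\mid p,X]\le1$. For $\epsilon>0$ put
\begin{equation}\label{eq:rho}
 \rho(\epsilon):=\max\bigl\{s\in(0,1]:\ s\sqrt{V(1/s)}\le\epsilon\bigr\}.
\end{equation}
By Lemma~\ref{lem:a}, $s\sqrt{V(1/s)}$ is continuous and nondecreasing, and it
tends to $0$ as $s\downarrow0$. So the maximum exists, and the constraint
binds when $\rho(\epsilon)<1$. Given $\rho=\rho(\epsilon)$, set $\tauor:=0$ if
$\rho=1$, and otherwise
\[
 \tauor:=\frac{n^{-1}\sum_i a_k(p_i,X_i)\,Y_i}{\E[a_kp]},\qquad k=1/\rho.
\]

\begin{theorem}[Minimax risk for every design]\label{thm:minimax}
For every design, every $Z$ and every $n\ge1$, the following hold with
$\rho=\rho(n^{-1/2})$.
\begin{enumerate}
\item With the infimum taken over all estimators,
\[
 \frac{\rho}{16}\le\inf_{\hat\tau}\sup_{\cP}\E|\hat\tau-\tau|
 \le\sup_{\cP}\E|\tauor-\tau|\le2\rho .
\]
\item The interval $\tauor\pm(1+\alpha^{-1/2})\rho$ has coverage at least
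$1-\alpha$ throughout $\cP$. Any interval with coverage at least $7/8$
throughout $\cP$ has expected length at least $\rho/16$ at some member of
$\cP$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Rates]\label{cor:rates}
Write $\rho_n=\rho(n^{-1/2})$.
\begin{enumerate}
\item $\rho_n\to0$ if and only if $K=\infty$, and $\rho_n=O(n^{-1/2})$ if and
only if $\inf_kV(k)>0$.
\item Under conditional calibration, $\rho_n=\min\{1,(nV^*)^{-1/2}\}$.
\item In Example~\ref{ex:binary} with $p$ uniform on $[0,1]$,
$\rho_n\asymp n^{-1/3}$.
\item In Proposition~\ref{prop:designs}(c),
$\rho_n=n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$.
\end{enumerate}
\end{corollary}

By part (d), giving up conditional calibration in the logistic design costs
less than any power of $n$, although the parametric rate is lost.

The constants in Theorem~\ref{thm:minimax} do not depend on the design. In
particular, for $Z=X$ the oracle interval is valid and of optimal order
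uniformly as $V^*\to0$. \citet{ka} lists inference in that regime as open.
\citet{kc} reports the rate $(nV^*)^{-1/2}$ along drifting sequences, with
valid Wald intervals under homoskedasticity.

\section{Robustness to Calibration Failure}\label{sec:robust}
\noindent
Even marginal calibration will hold only approximately. Define $\cP_\delta$ as
$\cP$, but replace Assumption~\ref{as:cal} by
\begin{equation}\label{eq:delta}
 \|\E[G\mid p,X]-q_0\|\le\delta\quad\text{for some }q_0\in\cQ .
\end{equation}
Let $\eta:=\E[G\mid\cC]-p$ be the calibration error. For $Z=X$,
condition~\eqref{eq:delta} says that $\|\eta\|\le\delta$.

\begin{proposition}[Optimal sensitivity]\label{prop:robust}
\leavevmode
\begin{enumerate}
\item For every $\delta\ge0$, Theorem~\ref{thm:minimax} holds with
$\cP_\delta$ in place of $\cP$ and $\rho=\rho(n^{-1/2}+\delta)$.
\item If $0<p<1$ and $\E[\eta^2/\{p(1-p)\}]\le\delta^2$,
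then~\eqref{eq:delta} holds.
\end{enumerate}
\end{proposition}

Calibration error and sampling error therefore enter the risk in the same way.
When $Z$ is constant, the condition in part (b) involves only the law of
$(G,p)$. It can be assessed on a validation sample that contains neither the
outcome nor the covariates.

\section{Feasible Estimation}\label{sec:feasible}
\noindent
Now let $Z$ be constant and the design unknown. We restrict the complexity of
$\mu$ instead.

\begin{assumption}[Baseline class]\label{as:class}
$|\tau|\le1$, $\E[(Y-\mu(X))^2]\le1$, and $\mu\in\cM$. Here $\cM$ is a known
class of functions bounded by $1$ in absolute value, separable in the supremum
norm.
\end{assumption}

Let $R_n:=\E\sup_{\nu\in\cM}|n^{-1}\sum_i\varsigma_i\nu(X_i)|$, where the
$\varsigma_i$ are independent uniform signs. Then $R_n\to0$ for Lipschitz
balls on a cube. Also $R_n=O(n^{-1/2})$ for subsets of finite-dimensional
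spaces and for balls in a reproducing kernel Hilbert space with bounded
kernel. We use indicator instruments, as in \citet{dlo}, and define
\begin{align*}
 D_n(t)&:=\inf_{\nu\in\cM}\ \max_{c\in[0,1]}
 \Bigl|\frac1n\sum_i\1\{p_i\le c\}\bigl(Y_i-\nu(X_i)-tp_i\bigr)\Bigr|,\\
 \hat I&:=\{t\in[-1,1]:\ D_n(t)\le(n\alpha)^{-1/2}\}.
\end{align*}
Let $\mathcal U$ consist of the functions
$u(p)=\int\1\{p\le c\}\,\lambda(dc)$ with $\lambda$ a finite signed measure on
$[0,1]$. Write $\|u\|_{\mathrm v}$ for the total variation of $\lambda$.

\begin{theorem}[Feasible confidence set]\label{thm:feasible}
Let Assumptions~\ref{as:mean}--\ref{as:class} hold with $Z$ constant.
\begin{enumerate}
\item $\Pbb(\tau\in\hat I)\ge1-\alpha$ for every design and every $n$.
\item With $\epsilon_n:=(4+\alpha^{-1/2})n^{-1/2}+4R_n$ and
$\diam\emptyset:=0$,
\[
 \E[\diam\hat I]\le2\inf_{u\in\mathcal U:\ \E[up]>0}
 \frac{\epsilon_n\|u\|_{\mathrm v}+\E\bigl|\E[u\mid X]\bigr|}{\E[up]}.
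\]
\item This bound tends to zero if $R_n\to0$ and the design has no surrogate.
If $R_n=O(n^{-1/2})$, it is $O(n^{-1/2})$ when $X$ takes finitely many values
and $V^\circ>0$, and it is at most $n^{-1/2}\exp\{O(\sqrt{\log n})\}$ in
Proposition~\ref{prop:designs}(c).
\end{enumerate}
\end{theorem}

The procedure never has to find the best $u$. A minimiser of $D_n$ over
$[-1,1]$ lies in $\hat I$ whenever $\tau$ does, for every $\alpha$. It
therefore converges to $\tau$ in probability at the rates in part (c).

\section{Discussion}\label{sec:disc}
\noindent
The surrogate criterion extends to several classes. Let
$G\in\{0,e_1,\dots,e_J\}\subset\R^J$, let $p$ be a vector with
$\E[G\mid\cC]=p$, and let $\E[Y\mid G,p,X]=\mu(X)+\tau^\top G$. Define the
subspace
\[
 \mathcal N:=\{v\in\R^J:\ v^\top p=\E[f(X)\mid\cC]\text{ for some bounded }f\}.
\]

\begin{proposition}[Several classes]\label{prop:multi}
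The design identifies $\ell^\top\tau$ for every $\ell\perp\mathcal N$. If
$p_1,\dots,p_J$ and $1-\sum_jp_j$ are bounded away from zero, it identifies no
other linear contrast.
\end{proposition}

For $Z=X$, $\mathcal N$ is the null space of $\E[\Cov(p\mid X)]$, which is the
spectral condition of \citet{kc}.

The results have four limitations. First, our necessity statements concern
designs. A particular outcome law may determine $\tau$ even when $K<\infty$.
Second, the constant coefficient matters. Under conditional calibration,
\eqref{eq:source} remains a weighted average of heterogeneous effects, and we
make no such claim for~\eqref{eq:id}.

Third, identification with $V^\circ=0$ can be sensitive to the design. Let $S$
be normal and $X\mid S\sim N(S,\sigma^2)$ with $0<\sigma<1$. The logistic
score $\Lambda(S)$ has $K=\infty$. The probit score $\Phi(S)$ has $K=0$,
because $\Phi(X/\sqrt{1-\sigma^2})$ is a surrogate with values in $[0,1]$.
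The finite-sample quantity $\rho$ is thus a better guide to precision than the
fact that $K=\infty$.

Fourth, Theorem~\ref{thm:feasible} uses only equality restrictions. It gives
no consistency guarantee for designs that are identified despite a surrogate.
We leave open whether the rate $\rho_n$ can be attained in general when the
design is unknown.

\section{Conclusion}\label{sec:concl}
\noindent
A latent group effect can be identified without calibrating the score on the
analyst's covariates. For each level of calibration between marginal and
conditional, the function $V$ takes over the role of the residual score
variance. Its first zero separates point identification, identification up to
a factor, and possible loss of the sign. Its decay determines the best
attainable accuracy and the cost of miscalibration.

\appendix
\renewcommand{\thesection}{A}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
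\section{Appendix}
\noindent
One construction is used several times. Let $q(p,X)\in[0,1]$, $|\mu|\le1$ and
$|\mu+\tau|\le1$. Define $\mathsf B(q,\mu,\tau)$ by drawing $(p,X)$ from the
design, then $G\sim\mathrm{Bernoulli}(q)$, and then $Y\in\{-1,1\}$ with mean
$\mu(X)+\tau G$. It satisfies Assumption~\ref{as:mean}, and it satisfies
Assumption~\ref{as:cal} if $q\in\cQ$. Since $Y$ is binary, the law of
$(Y,X,p)$ is determined by the design and the regression function
$\mu+\tau q$.

\subsection{Proof of Lemma~\ref{lem:Q}}
\noindent
Let $g=(1+k)q'-kq$ with $q,q'\in\cQ$. Then $\E[g\mid\cC]=p$, $g^-\le kq$ and
$(g-1)^+\le k(1-q)$. These give all the stated conditions.

Conversely, let $g$ satisfy the conditions. The case $k=0$ is immediate, so
let $k>0$. Put $q_L:=g^-/k$ and $q_U:=1-(g-1)^+/k$. Both lie in $[0,1]$. At
each point $q_L=0$ or $q_U=1$, so $q_L\le q_U$. Moreover
$\E[q_L\mid\cC]\le p\le\E[q_U\mid\cC]$. With the convention $0/0=0$, set
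\[
 q:=q_L+\frac{p-\E[q_L\mid\cC]}{\E[q_U-q_L\mid\cC]}\,(q_U-q_L).
\]
Then $q\in\cQ$ and $q_L\le q\le q_U$. Hence
\[
 0\le g+g^-\le g+kq\le g-(g-1)^++k\le1+k .
\]
So $q':=(g+kq)/(1+k)$ belongs to $\cQ$, and $g=(1+k)q'-kq$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:a}}
\noindent
The set $\cQ$ is bounded, closed and convex in $L^2$, hence weakly compact.
The sets $\cQ_k$ and $\mathcal A_k:=\{g-\E[g\mid X]:g\in\cQ_k\}$ are
continuous linear images of $\cQ\times\cQ$, so they too are convex and weakly
compact. Thus $\mathcal A_k$ has a unique element $a_k$ of least norm, and
$\E[a_k(a-a_k)]\ge0$ for all $a\in\mathcal A_k$. As $\E[a_k\mid X]=0$, this
gives~\eqref{eq:vi}. Also $|a_k|\le1+2k$.

By Lemma~\ref{lem:Q}, the sets $\cQ_k$ increase with $k$ and contain $p$. So
$V$ is nonincreasing and at most $V^*$. The same lemma and the convexity of
$x^-$ and $(x-1)^+$ give
$\theta\cQ_k+(1-\theta)\cQ_{k'}\subseteq\cQ_{\theta k+(1-\theta)k'}$ for
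$\theta\in[0,1]$. Hence $\sqrt V$ is convex and finite, and so continuous on
$(0,\infty)$.

Since the infimum is attained, $V(k)=0$ exactly when $\cQ_k$ contains a
function of $X$. Let $K<\infty$. The functions of $X$ in $\cQ_{K+1/j}$,
$j\ge1$, form a decreasing sequence of nonempty weakly compact sets. Any
element of their intersection lies in $\cQ_K$ by Lemma~\ref{lem:Q}. Thus
$V(K)=0$.\hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:id} and Proposition~\ref{prop:fail}}
\noindent
\textit{Theorem~\ref{thm:id}(a) and (b).}
Let $0<k<K$ and $q\in\cQ$. Put $A=\E[a_kp]$ and $B=\E[a_kq]$.
Apply~\eqref{eq:vi} to $p$, to $(1+k)p-kq$ and to $(1+k)q-kp$. This gives
\[
 A\ge V(k)>0,\qquad (1+k)A>kB,\qquad (1+k)B>kA.
\]
So $k/(k+1)<B/A<(k+1)/k$, and
\begin{equation}\label{eq:first}
 \left|\frac{\E[a_kq]}{\E[a_kp]}-1\right|\le\frac1k
 \qquad\text{for all }q\in\cQ .
\end{equation}
Now take $q=\E[G\mid p,X]$. The variable $\mu(X)$ is integrable, $a_k$ is
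bounded and $\E[a_k\mid X]=0$. Hence~\eqref{eq:reg} gives
$\E[a_kY]=\tau\E[a_kq]$. Part (a) follows from~\eqref{eq:first}, and part (b)
follows on letting $k\to\infty$.

\smallskip\noindent
\textit{Proposition~\ref{prop:fail}(a).}
Take equivalent models with $\tau\ne\tau'$. By~\eqref{eq:reg},
\[
 f:=\frac{\tau'q'-\tau q}{\tau'-\tau}=\frac{\mu(X)-\mu'(X)}{\tau'-\tau}
\]
is a function of $X$. If $\tau\tau'\le0$, then $f$ is a convex combination of
$q$ and $q'$. This would give $V(0)=0$, contrary to $K>0$. So the two
coefficients have the same sign, and we may assume $\tau'/\tau>1$. With
$k:=\tau/(\tau'-\tau)>0$ we have $f=(1+k)q'-kq\in\cQ_k$. Therefore $k\ge K$
and $\tau'/\tau=1+1/k\le1+1/K$.

\smallskip\noindent
\textit{Proposition~\ref{prop:fail}(b).}
By Lemma~\ref{lem:a}, some $f(X)$ equals $(1+K)q'-Kq$ with $q,q'\in\cQ$. Put
$\mu=f/(2K+2)$ and $\tau=K/(2K+2)$. Then $|\mu|\le1/2$ and $\mu+\tau q=q'/2$.
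For $\theta\in[0,1]$ let
\[
 \tau_\theta:=\theta\tau+\frac{1-\theta}2,\qquad
 q_\theta:=\frac{\theta\tau q+(1-\theta)q'/2}{\tau_\theta}\in\cQ .
\]
Every model $\mathsf B(q_\theta,\theta\mu,\tau_\theta)$ has regression
function $q'/2$, so these models are equivalent. The identified set thus
contains $[\tau,1/2]$. By part (a), applied at both endpoints, it contains
nothing else.

\smallskip\noindent
\textit{Proposition~\ref{prop:fail}(c).}
Now some $f(X)$ lies in $\cQ$. The models $\mathsf B(f,(\frac12-t)f,t)$ with
$|t|\le1/2$ all have regression function $f/2$.

\smallskip\noindent
\textit{Theorem~\ref{thm:id}(c).}
The first equivalence follows from part (b) of the theorem and
Proposition~\ref{prop:fail}(b) and (c). For the second, $K<\infty$ exactly
when some $\cQ_k$ contains a function of $X$. Since $|f|=f+2f^-$ and
$|1-f|=1-f+2(f-1)^+$, Lemma~\ref{lem:Q} shows that $f$ lies in some $\cQ_k$
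exactly when it is bounded and satisfies~\eqref{eq:crit} for some
$L$.\hfill$\square$

\subsection{Bounds on \texorpdfstring{$V$}{V}}

\begin{lemma}\label{lem:bounds}
\leavevmode
\begin{enumerate}
\item If $w(p,X)\in L^2$ and $\E[w\mid X]=0$, then
$\|w\|\sqrt{V(k)}\ge\inf_{g\in\cQ_k}\E[wg]$.
\item If $u\in L^2$ is $\cC$-measurable, then
$\|u\|\sqrt{V(k)}\ge\E[up]-(1+k)\,\E|\E[u\mid X]|$.
\item If $|f(X)|\le M$ and $k>0$, then
\[
 \sqrt{V(k)}\le\|p-\E[f\mid\cC]\|+2M\,\Pbb\bigl(\min(p,1-p)<2M/k\bigr)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At a minimiser $g$ in~\eqref{eq:V},
$\E[wg]=\E[wa_k]\le\|w\|\sqrt{V(k)}$.

(b) Apply (a) to $w=u-\E[u\mid X]$. We have $\|w\|\le\|u\|$, and every
$g\in\cQ_k$ satisfies $\E[ug]=\E[up]$ and $|g|\le1+k$.

(c) Put $e=f-\E[f\mid\cC]$, $A=\{\min(p,1-p)\ge2M/k\}$ and $g=p+e\1_A$. Then
$\E[g\mid\cC]=p$. Both $g^-$ and $(g-1)^+$ are at most
$2M\1_A\le k\min(p,1-p)$, so $g\in\cQ_k$ by Lemma~\ref{lem:Q}. Finally,
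$\sqrt{V(k)}\le\|g-f\|$ and $g-f=p-\E[f\mid\cC]-e\1_{A^c}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:closed}}
\noindent
The residual $a^\circ$ is $\cC$-measurable and $\E[a^\circ p]=V^\circ$. For
$f(X)\in L^2$ we have $\E[a^\circ f]=\E[a^\circ\E[f\mid\cC]]=0$, so
$\E[a^\circ\mid X]=0$. If $Y\in L^2$, then $\mu(X)\in L^2$ and
$\E[a^\circ Y]=\tau\E[a^\circ G]=\tau V^\circ$. This proves (a).

Lemma~\ref{lem:bounds}(b) with $u=a^\circ$ gives $V(k)\ge V^\circ$. If
$0<p<1$, Lemma~\ref{lem:bounds}(c) gives
$\lim_kV(k)\le\|p-\E[f\mid\cC]\|^2$ for every bounded $f$. Bounded functions
are dense in $L^2$, so $\lim_kV(k)\le V^\circ$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:designs}}\label{app:designs}
\noindent
\textit{Part (a).}
Let $\mathcal D_M$ be the set of designs with the given marginals that admit a
surrogate bounded by the integer $M$. It suffices to show that $\mathcal D_M$
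is closed and has empty interior.

Let $P_j\in\mathcal D_M$ converge to $P$, with surrogates $f_j$. The law of
$X$ is fixed, so a subsequence of $f_j$ converges weakly in $L^2$ to some $f$
with $|f|\le M$. For bounded $u(p)$ we have $\E_{P_j}[u(f_j-p)]=0$.
Convergence in total variation gives $\E_P[u(f_j-p)]\to0$. Along the
subsequence, $\E_P[uf_j]=\E_P[\E_P[u\mid X]f_j]\to\E_P[uf]$. Hence
$\E_P[f\mid p]=p$, and $\mathcal D_M$ is closed.

Next fix any design and any integer $N$. As $p$ has infinite support, there
are $2N$ disjoint intervals of positive probability. Group them in pairs. The
union $I$ of some pair has probability at most $1/N$, and $p$ is not almost
surely constant on $\{p\in I\}$. Replace the law of $(p,X)$ given $p\in I$ by
the product of its two marginals. This preserves the laws of $p$ and $X$ and
moves the design by at most $1/N$. In the new design $\E[f(X)\mid p]$ is
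constant on $\{p\in I\}$ for every bounded $f$, so there is no surrogate.

\smallskip\noindent
\textit{Part (b).}
Let $t=c\,\E[p]/(2+2k)$ and $w=1-\1\{p\le t\}/\Pbb(p\le t\mid X)$, with $k$
large. Then $\E[w\mid X]=0$ and $\|w\|^2\le1/(cF(t))$. For $g\in\cQ_k$,
Lemma~\ref{lem:Q} gives $\E[g^+\mid p]\le(1+k)p$. Hence
\[
 \E[wg]\ge\E[p]-\frac{\E[g^+\1\{p\le t\}]}{cF(t)}
 \ge\E[p]-\frac{(1+k)t}{c}=\frac{\E[p]}2 .
\]
Lemma~\ref{lem:bounds}(a) gives the bound. Since $V$ is nonincreasing, it has
no zero.

\smallskip\noindent
\textit{Part (c), Step 1 (reduction).}
Put $\sigma^2=(\beta^\top\Sigma^{-1}\beta)^{-1}$ and
$W=\sigma^2\beta^\top\Sigma^{-1}(X-\beta_0)$. Then
$W\mid S\sim N(S,\sigma^2)$. By factorisation of the normal density, the law
of $S$ given $X$ depends on $X$ only through $W$. Let $\phi_b$ denote the
$N(0,b^2)$ density and $h_S$ the density of $S$. We use the identity
\citep[3.981.1]{gr}
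\begin{equation}\label{eq:sinh}
 \Lambda(s)=\frac12+\frac12\tanh\frac s2
 =\frac12+\int_0^\infty\frac{\sin\omega s}{\sinh\pi\omega}\,d\omega .
\end{equation}
Constants below depend only on the design.

\smallskip\noindent
\textit{Step 2 (lower bound).}
Fix $b>0$ smaller than the standard deviation of some component of $h_S$.
Since $|h_S'(s)/h_S(s)|\le C(1+|s|)$, the ratio $\phi_b/h_S$ and its
derivative are both $O(e^{-cs^2})$ for some $c>0$. For $\Omega\ge1$ define
$u_\Omega(s):=\sin(\Omega s)\phi_b(s)/h_S(s)$, and write $u_\Omega$ also for
$u_\Omega(S)$. Then
\begin{equation}\label{eq:u1}
 \|u_\Omega\|\le C,\qquad \int|u_\Omega'(s)|\,ds\le C\Omega .
\end{equation}
By~\eqref{eq:sinh} and Fubini's theorem, which applies because
$|\sin\omega s|\le\omega|s|$,
\begin{equation}\label{eq:u2}
 \E[u_\Omega p]=\int_0^\infty
 \frac{e^{-b^2(\omega-\Omega)^2/2}-e^{-b^2(\omega+\Omega)^2/2}}
 {2\sinh\pi\omega}\,d\omega\ \ge\ c_0e^{-\pi\Omega}.
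\end{equation}
Here $c_0=e^{-\pi}(e^{-b^2/2}-e^{-2b^2})>0$; the integrand is nonnegative and
we kept only $\omega\in[\Omega,\Omega+1]$.

Let $\gamma^2=b^2\sigma^2/(b^2+\sigma^2)$. Completing the square gives
\[
 \phi_b(s)\phi_\sigma(w-s)
 =\phi_{\sqrt{b^2+\sigma^2}}(w)\,\phi_\gamma(s-\gamma^2w/\sigma^2).
\]
Therefore
\begin{equation}\label{eq:u3}
 \E\bigl|\E[u_\Omega\mid X]\bigr|
 =\int\Bigl|\int\sin(\Omega s)\phi_b(s)\phi_\sigma(w-s)\,ds\Bigr|dw
 \le e^{-\gamma^2\Omega^2/2}.
\end{equation}
Take $\Omega=2\sqrt{\log k}/\gamma$. Lemma~\ref{lem:bounds}(b) yields
\[
 C\sqrt{V(k)}\ge c_0e^{-2\pi\sqrt{\log k}/\gamma}-(1+k)k^{-2}.
\]
The first term dominates for large $k$. This proves the lower bound and
$K=\infty$.

\smallskip\noindent
\textit{Step 3 (upper bound).}
Now take $\Omega=\sqrt{\log k}/\sigma\ge1$ and
\[
 f:=\frac12+\int_0^\Omega e^{\sigma^2\omega^2/2}\,
 \frac{\sin\omega W}{\sinh\pi\omega}\,d\omega .
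\]
We have $\E[\sin\omega W\mid S]=e^{-\sigma^2\omega^2/2}\sin\omega S$. So
\eqref{eq:sinh} gives
\[
 |p-\E[f\mid p]|\le\int_\Omega^\infty\frac{d\omega}{\sinh\pi\omega}
 \le e^{-\pi\Omega}.
\]
Compare $f$ with $\Lambda(W)$ through~\eqref{eq:sinh}, and use
$e^x-1\le xe^x$. This gives
\[
 |f|\le2+e^{\sigma^2\Omega^2/2}\int_0^\infty
 \frac{\sigma^2\omega^2}{2\sinh\pi\omega}\,d\omega\le C\sqrt k=:M .
\]
For large $k$, the event $\min(p,1-p)<2M/k$ implies $|S|>\frac14\log k$. Its
probability is thus at most $e^{-c(\log k)^2}$. Lemma~\ref{lem:bounds}(c) now
gives $\sqrt{V(k)}\le2e^{-\pi\sqrt{\log k}/\sigma}$ for large
$k$.\hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:minimax} and
Proposition~\ref{prop:robust}}
\noindent
We treat $\cP_\delta$ for any $\delta\ge0$; the theorem is the case
$\delta=0$. Put $\epsilon=n^{-1/2}+\delta$, $\rho=\rho(\epsilon)$ and
$k=1/\rho\ge1$.

\smallskip\noindent
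\textit{Step 1 (upper bounds).}
If $\rho=1$, they follow from $|\tau|\le1$. Otherwise
$\sqrt{V(k)}=\epsilon/\rho>0$, so $k<K$. We have
$\E[\tauor]=\tau\E[a_kq]/\E[a_kp]$ with $q=\E[G\mid p,X]$.
Apply~\eqref{eq:first} to the $q_0$ in~\eqref{eq:delta}. Together with
$|\E[a_k(q-q_0)]|\le\delta\sqrt{V(k)}$ and $\E[a_kp]\ge V(k)$, this gives
\[
 |\E[\tauor]-\tau|\le\rho+\frac{\delta\rho}{\epsilon},\qquad
 \Var(\tauor)\le\frac{\E[a_k^2Y^2]}{nV(k)^2}\le\frac1{nV(k)}
 =\frac{\rho^2}{n\epsilon^2}.
\]
The absolute bias plus the standard deviation is at most $2\rho$. By
Chebyshev's inequality, with probability at least $1-\alpha$,
\[
 |\tauor-\tau|\le\rho+\frac{\rho}{\epsilon}\bigl(\delta+(n\alpha)^{-1/2}\bigr)
 \le(1+\alpha^{-1/2})\rho .
\]

\smallskip\noindent
\textit{Step 2 (two membership probabilities).}
Let $g=(1+k)q'-kq$ attain $V(k)$, with $q,q'\in\cQ$. Put $f=\E[g\mid X]$, so
that $g-f=a_k$ and $\|a_k\|\le k\epsilon$ by~\eqref{eq:rho}. Define
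$\tilde g:=g-(\delta/\epsilon)a_k$. It lies between $g$ and $f$, hence in
$[-k,1+k]$, and
\begin{equation}\label{eq:split}
 \|\tilde g-g\|\le k\delta,\qquad \|\tilde g-f\|\le kn^{-1/2}.
\end{equation}
Set $(\tilde q,\tilde q')=(q,q')$ where $\tilde g=g$. Elsewhere set
\[
 (\tilde q,\tilde q'):=
 \begin{cases}
 (1-\lambda)(q,q')+\lambda(0,1),\quad
 \lambda=\dfrac{\tilde g-g}{1+k-g},&\text{if }\tilde g>g,\\[8pt]
 (1-\lambda)(q,q')+\lambda(1,0),\quad
 \lambda=\dfrac{g-\tilde g}{g+k},&\text{if }\tilde g<g.
 \end{cases}
\]
Then $\tilde q,\tilde q'\in[0,1]$ and $(1+k)\tilde q'-k\tilde q=\tilde g$. The
two coordinates move in opposite directions, so
$k|\tilde q-q|+(1+k)|\tilde q'-q'|=|\tilde g-g|$. By~\eqref{eq:split},
$\|\tilde q-q\|\le\delta$ and $\|\tilde q'-q'\|\le\delta$.

\smallskip\noindent
\textit{Step 3 (lower bounds).}
It follows that
\[
 P=\mathsf B\Bigl(\tilde q,\ \frac{f}{2k+2},\ \frac{k}{2k+2}\Bigr)
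 \quad\text{and}\quad P'=\mathsf B\Bigl(\tilde q',\ 0,\ \frac12\Bigr)
\]
belong to $\cP_\delta$. Their coefficients satisfy
$\tau'-\tau=1/(2k+2)\ge\rho/4$. Their regression functions satisfy
$h'-h=(\tilde g-f)/(2k+2)$ and $0\le h'\le1/2$. By~\eqref{eq:split},
$\|h'-h\|^2\le1/(4n)$. For one observation, the Kullback--Leibler divergence
is at most the chi-squared divergence, which is
\[
 \E\Bigl[\frac{(h-h')^2}{1-h'^2}\Bigr]\le\frac1{3n}.
\]
By Pinsker's inequality, the two laws of the sample are at total variation
distance at most $6^{-1/2}<1/2$. Le Cam's two-point argument now gives, for
any estimator,
\[
 \E_P|\hat\tau-\tau|+\E_{P'}|\hat\tau-\tau'|
 \ge(\tau'-\tau)\int\min(dP^{n},dP'^{\,n})\ge\frac\rho8 .
\]
One of the two risks is therefore at least $\rho/16$.

Consider an interval with coverage at least $7/8$ under both $P$ and $P'$.
Under $P$ it contains $\tau'$ with probability at least $3/8$, and so contains
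both coefficients with probability at least $1/4$. Its expected length under
$P$ is at least $\rho/16$.

\smallskip\noindent
\textit{Proposition~\ref{prop:robust}(b).}
Let $q=\E[G\mid p,X]$. On $\{\eta\ge0\}$ put $q_0=qp/(p+\eta)$. There
$q_0\in[0,1]$, $\E[q_0\mid\cC]=p$ and
\[
 \E[(q-q_0)^2\mid\cC]=\frac{\eta^2\,\E[q^2\mid\cC]}{(p+\eta)^2}
 \le\frac{\eta^2}{p+\eta}\le\frac{\eta^2}{p}.
\]
On $\{\eta<0\}$ put $1-q_0=(1-q)(1-p)/(1-p-\eta)$. The same calculation gives
the bound $\eta^2/(1-p)$. Thus $q_0\in\cQ$ and
$\|q-q_0\|\le\delta$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rates}}
\noindent
(a) If $K=\infty$, then $s\sqrt{V(1/s)}$ is positive and nondecreasing, so
$\rho_n\to0$. If $K<\infty$, then $\rho_n\ge1/\max(1,K)$. Always
$n\rho_n^2V(1/\rho_n)\le1$, so $\inf_kV(k)>0$ implies
$\rho_n=O(n^{-1/2})$. When $\rho_n<1$,
\begin{equation}\label{eq:fixed}
 n\rho_n^2\,V(1/\rho_n)=1 .
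\end{equation}
If $\rho_n=O(n^{-1/2})$, this bounds $V$ below along $1/\rho_n\to\infty$, and
monotonicity gives $\inf_kV(k)>0$.

(b) Here $V\equiv V^*$.

(c) Proposition~\ref{prop:designs}(b) gives $V(k)\ge1/(256(1+k))$ for large
$k$. Lemma~\ref{lem:bounds}(c) with $f=2X-1/2$ and $M=3/2$ gives
$V(k)\le54/k$. So~\eqref{eq:fixed} becomes $n\rho_n^3\asymp1$.

(d) Put $L_n=\log(1/\rho_n)\to\infty$. By~\eqref{eq:fixed} and
Proposition~\ref{prop:designs}(c), $\frac12\log n-L_n=\Theta(\sqrt{L_n})$.
Hence $L_n\sim\frac12\log n$, and the claim follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:feasible}}
\noindent
\textit{Part (a).}
Let $e_i=Y_i-\mu(X_i)-\tau p_i$. Since $\E[Y-\mu(X)\mid p]=\tau p$, we have
$\E[e_i\mid p_i]=0$ and $\E[e_i^2]\le1$. Condition on $p_1,\dots,p_n$ and sort
the observations by score, breaking ties by index. The $e_i$ are then
independent and centred, and $nD_n(\tau)$ is at most their largest absolute
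partial sum. Kolmogorov's maximal inequality, averaged over the scores, gives
$\Pbb(D_n(\tau)>x)\le1/(nx^2)$. Take $x=(n\alpha)^{-1/2}$.

\smallskip\noindent
\textit{Part (b).}
Write $\E_n$ for the sample mean and put
\[
 \xi_n:=\sup_{c\in[0,1],\ \nu\in\cM,\ |t|\le1}
 \bigl|(\E_n-\E)[\1\{p\le c\}(\nu(X)+tp)]\bigr| .
\]
We use two standard inequalities \citep[Chapters~2 and~6]{lt}. By
symmetrisation, $\E[\xi_n]$ is at most twice the expected supremum of the
corresponding averages with random signs. By L\'evy's inequality, partial sums
$S_j$ of independent symmetric vectors in a normed space satisfy
$\E\max_{j\le n}|S_j|\le2\E|S_n|$. Apply the latter given the data, sorted by
score, with the supremum over $(\nu,t)$ as the norm. This gives
$\E[\xi_n]\le4(R_n+n^{-1/2})$.

Let $t,t'\in\hat I$ and $\zeta>0$. Choose $\nu,\nu'\in\cM$ within $\zeta$ of
the infima defining $D_n(t)$ and $D_n(t')$. The outcome cancels on
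subtraction, so for every $c$
\[
 \bigl|\E[\1\{p\le c\}\{(\nu-\nu')(X)+(t-t')p\}]\bigr|
 \le2\bigl((n\alpha)^{-1/2}+\xi_n+\zeta\bigr).
\]
In this expectation $t,t',\nu,\nu'$ are held fixed. Integrate against the
measure that represents $u$, and use $|\nu-\nu'|\le2$:
\[
 |t-t'|\,\E[up]\le2\bigl((n\alpha)^{-1/2}+\xi_n+\zeta\bigr)\|u\|_{\mathrm v}
 +2\,\E\bigl|\E[u\mid X]\bigr| .
\]
Let $\zeta\downarrow0$, take the supremum over $t,t'$, and take expectations.

\smallskip\noindent
\textit{Part (c).}
Suppose there is no surrogate, and fix $M>0$. The set
$\{\E[f(X)\mid p]:|f|\le M\}$ is convex and weakly compact, and it excludes
$p$. Strict separation gives a function $u(p)\in L^2$ with
\[
 \E[up]>\sup_{|f|\le M}\E[uf]=M\,\E\bigl|\E[u\mid X]\bigr| .
\]
Both sides are continuous in $u$, and $\mathcal U$ is dense among the
square-integrable functions of $p$. So we may take $u\in\mathcal U$. As
$\epsilon_n\to0$, the limit superior of the bound in (b) is at most $2/M$, and
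$M$ is arbitrary.

Suppose $X$ takes finitely many values and $V^\circ>0$. The continuous linear
map $u\mapsto(\E[u\mid X],\E[up])$ has finite-dimensional range. The dense
subspace $\mathcal U$ is therefore mapped onto that whole range, which
contains the image $(0,V^\circ)$ of $a^\circ$. Using a $u\in\mathcal U$ with
this image gives the bound $O(\epsilon_n)$.

In the logistic design,
$u_\Omega(S)=-\int\1\{p\le\Lambda(s)\}u_\Omega'(s)\,ds$. So
$u_\Omega\in\mathcal U$ and $\|u_\Omega\|_{\mathrm v}\le C\Omega$
by~\eqref{eq:u1}. Take $\Omega=\sqrt{\log n}/\gamma$. By~\eqref{eq:u2}
and~\eqref{eq:u3}, the bound is
$O(\Omega e^{\pi\Omega}n^{-1/2})$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:multi}}
\noindent
For equivalent models, $\mu'(X)-\mu(X)=\tau^\top q-\tau'^\top q'$. This
function of $X$ is bounded, and its mean given $\cC$ is
$(\tau-\tau')^\top p$. Hence $\tau-\tau'\in\mathcal N$, which proves the first
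claim.

For the second, let $v\in\mathcal N$ be a unit vector with $\ell^\top v\ne0$.
Let $f$ be bounded with $\E[f(X)\mid\cC]=v^\top p$. For small $s>0$, the
vector $q':=p+s(f-v^\top p)v$ defines valid class probabilities, and
$\E[q'\mid\cC]=p$. Moreover $v^\top q'=(1-s)v^\top p+sf$. Extend the
construction $\mathsf B$ by drawing the class from the given probability
vector. For small $s$, the models $\mathsf B(q',0,v/2)$ and
$\mathsf B(p,sf/2,(1-s)v/2)$ are well defined and have the same regression
function. They are equivalent, and their values of $\ell^\top\tau$
differ.\hfill$\square$

\end{document}
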